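# Uniform Diffusion Is Optimal for Random Constraint Satisfaction: Concealed Errors and Local Leave-One-Out Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact denoisers and fine time grids, all discrete diffusion processes reach the same likelihood. Any remaining gap between them comes from what a limited network can compute. We determine the best corruption process for local denoisers on planted random $k$-SAT and $k$-XORSAT with large $k$. Uniform diffusion is asymptotically optimal among all tokenwise processes, with any state space, schedule or auxiliary variables, and we compute the optimal likelihood explicitly. For $k$-SAT at every density between $\omega(2^k/k)$ and $o(2^k\log k/k)$, uniform diffusion with one round of message passing captures a fraction $1-o(1)$ of the information in the constraints. Masked and Gaussian diffusion capture a fraction $o(1)$ at every depth. The two liftings of uniform diffusion introduced by Gourevitch et al. fall on opposite sides: conditioning on the absorbing state is optimal, while conditioning on the transition time loses almost everything. On XORSAT the separation also holds for generated samples.

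## 1 Introduction

The choice between Masked Diffusion Models (MDM) and Uniform Diffusion Models (UDM) is mostly made empirically. Gourevitch et al. [1] asked whether their performance gap is caused by the corruption marginals or by parameterization and sampling. They showed that the plug-in parameterization of UDM learns a leave-one-out (LOO) denoiser. They also built two models with UDM marginals and the structure of masked diffusion. Absorbing State Uniform Diffusion (AUDM) shows the network the replacement token, and Masked Uniform Diffusion (MUDM) shows it the replacement time. In their experiments MDM has the best validation perplexity on text, while UDM and AUDM are better on Sudoku.

Behind this comparison lies a design problem: *given a family of distributions and a class of networks, which corruption process is best?* We solve it for the two standard models of random constraint satisfaction. The networks are local, and otherwise arbitrary. We optimize over all reverse kernels, so the answer does not depend on a parameterization.

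**Contributions.** Let $d$ be the mean number of constraints violated by flipping one token of the planted solution. For $k$-SAT the clause density is about $d\,2^k/k$. Belief-propagation decimation fails once $d$ exceeds a constant [8], and solutions of random formulas cluster at $d\sim\log k$ [10].

We prove an explicit upper bound $\Psi(d/\log k)$ on the fraction of constraint information that any tokenwise process can capture, at any depth. UDM and AUDM attain it with one round of message passing and a bounded number of steps. The bound tends to $1$ when $d=o(\log k)$. In contrast, MDM, MUDM and Gaussian diffusion capture a fraction $O(\log d/d)$. At a fixed level of performance, uniform noise therefore handles densities larger by a factor of order $\log k$.

The deciding property is how confident the wrong tokens look. A large constraint becomes informative only when few of its tokens are wrong. At that point masked diffusion has almost no choices left. Uniform diffusion can still choose *which* tokens are wrong.

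**Notation.** Tokens take values in $\{\pm1\}$ and the sequence length is $L$. Logarithms are natural, $h$ is the binary entropy, and $\lambda=\log k$ with $k\ge3$. We write $C$ for universal constants. The limit $L\to\infty$ is always taken first.

## 2 Preliminaries on local discrete diffusion models

**Planted instances.** A constraint consists of $k$ distinct positions $v_j$ and $k$ signs $s_j$. In SAT, $x$ violates it if every literal $s_jx^{v_j}$ equals $-1$. In XORSAT, $x$ violates it if the product of the literals equals $-1$. The fraction of violating patterns is $\rho=2^{-k}$ and $\rho=1/2$, respectively.

Draw $X$ uniformly from $\{\pm1\}^L$. Draw a Poisson number of uniform constraints, with mean $dL/(k\rho)$, and delete those violated by $X$. The remaining constraints form the instance $\Phi$. Given $\Phi$, the sequence $X$ is uniform over its solutions. This is the distribution to be modelled.

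We have
$$
I(X;\Phi)\le \mathcal I:=\kappa\,\frac{dL}{k},\qquad \kappa=1\ \text{(SAT)},\quad \kappa=\log 2\ \text{(XORSAT)}. \tag{1}
$$
Indeed, $\mathcal I=\mathrm{KL}(P_{\Phi|X}\|P_0)$, where $P_0$ is a uniform Poisson instance with mean size $2^kdL/k$ for SAT and $dL/k$ for XORSAT.

**Tokenwise processes.** A tokenwise process is a Markov chain $Y_0=X^\ell,Y_1,\dots,Y_n$, on arbitrary standard Borel spaces, with $Y_n$ independent of $X^\ell$. An independent copy runs at each position, without access to $\Phi$. Continuous-time processes are observed on a grid.

Let $\alpha_t$ decrease continuously from $1$ to $0$. UDM has flipped a token at time $t$ with probability $(1-\alpha_t)/2$. MDM has masked it with probability $1-\alpha_t$. Gaussian diffusion observes it in Gaussian noise.

For the liftings of [1], take a uniform bit $U$ and a time $\tau$ with $\mathbb P(\tau>t)=\alpha_t$. Set $X_t=X^\ell$ for $t<\tau$, and $X_t=U$ afterwards. Then
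$$
Y_t=(X_t,U)\quad\text{(AUDM)},\qquad Y_t=(X_t,\tau)\quad\text{(MUDM)}.
$$
These two models have the same visible trajectory, with UDM marginals.

**Local models.** Two positions are adjacent if they share a constraint. The radius-$R$ *ball* of $\ell$ consists of the constraints containing a position at distance less than $R$ from $\ell$, together with their positions. The *view* $\mathcal V_i^\ell$ is this ball with the values of $Y_i$ on it, including $Y_i^\ell$.

An $R$-local model draws $Y_n$ from its marginal. It then draws the $Y_{i-1}^\ell$ independently from arbitrary kernels $p_i^\ell(\cdot\mid\mathcal V_i^\ell)$. This covers depth-$R$ message-passing networks of unlimited width. The expected NELBO is
$$
\mathcal L=\sum_{i=1}^n\sum_{\ell=1}^L\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Y_{i-1}^\ell\mid X^\ell,Y_i^\ell)\,\Big\|\,p_i^\ell(\cdot\mid\mathcal V_i^\ell)\Big).
$$
Let $\mathcal L^\star$ be its minimum over $R$-local models. We define the *efficiency*
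$$
\mathrm{Eff}(Y,R)=\lim_{L\to\infty}\frac{L\log2-\mathcal L^\star}{\mathcal I}.
$$
A model that ignores the constraints has efficiency $0$. Since $\mathcal L\ge H(X\mid\Phi)$, no model, local or not, exceeds $1$.

## 3 Identifying the optimal corruption process

### 3.1 Efficiency in terms of the leave-one-out denoiser

Fix a position and drop its index. Let $S_u$ be a copy of its clean token $X$, flipped independently with probability $q_u=1/(1+e^u)$. Define
$$
F_i(u)=I(X;S_u\mid Y_i),\qquad D_i(u)=F_i(u)-F_{i-1}(u)=I(S_u;Y_{i-1}\mid Y_i).
$$
The local LOO denoiser is the posterior of $X$ given the view without the position's own noisy token. Let $\Lambda_{i,R}$ be its log-odds in favour of the true value, in the limit $L\to\infty$.

> **Proposition 1.** For every tokenwise process,
> $$\mathrm{Eff}(Y,R)=\frac{k}{\kappa d}\sum_{i=1}^n\mathbb E\,D_i(|\Lambda_{i,R}|).$$
> The limit in $L$ is uniform over processes and grids.

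The proof is in Appendix A. For UDM, the optimal kernel is the bridge with the local LOO denoiser plugged in, by the computation in [1, Proposition 1].

### 3.2 Concealing and revealing processes

Let
$$
\xi_i=\min_{x}\mathbb P(X=x\mid Y_i),\qquad A_i=\log\frac{1-\xi_i}{\xi_i},\qquad \varepsilon_i=\mathbb E\xi_i .
$$
Thus $\varepsilon_i$ is the error rate of the best guess from one noisy token, and $A_i$ is the confidence of that guess. When $\varepsilon_i>0$, let $\tilde A_i$ have the law of $A_i$ weighted by $\xi_i/\varepsilon_i$. This is the confidence *given that the guess is wrong*.

| Process | Error rate $\varepsilon$ | Confidence $\tilde A$ at an error |
|---|---|---|
| UDM | $(1-\alpha)/2$ | $\log((1-\varepsilon)/\varepsilon)$ |
| AUDM | $(1-\alpha)/2$ | $\log(1/(2\varepsilon))$ |
| MDM, MUDM | $(1-\alpha)/2$ | $0$ |
| Gaussian | any | mean at most $2$ |

For AUDM, an error requires $X_t=U$, and the odds are then $1/(1-\alpha)$. For Gaussian noise, the signed log-odds have law $N(m,2m)$ for some $m$. Hence $\tilde A$ has density proportional to $e^{-y/2-y^2/(4m)}$ on $y>0$, and is dominated by an exponential variable of mean $2$.

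We call a process *revealing* if $\mathbb E\tilde A_i\le2$ at all times. We call a continuous-time process *concealing* if $\varepsilon_t$ is continuous, positive for $t>0$, and
$$
\tilde A_t/\log(1/\varepsilon_t)\to1\quad\text{in probability as }t\to0 .
$$
UDM and AUDM are concealing. MDM, MUDM and Gaussian diffusion are revealing.

### 3.3 The optimal efficiency

Set $a=1$ for SAT and $a=2$ for XORSAT, and define
$$
\varphi(z)=\log\frac{1+(a-1)z}{1-z},\qquad \psi(c)=e^{-ac}\varphi(e^{-ac}),\qquad
\Psi(\delta)=\frac1\kappa\int_0^\infty\min\{\psi(c),1/\delta\}\,\mathrm dc .
$$
The function $\psi$ decreases from $\infty$ to $0$ and has integral $\kappa$. So $\Psi$ decreases continuously from $\Psi(0)=1$ to $\Psi(\infty)=0$. For example, $\Psi(1)\approx0.69$ for SAT and $\Psi(1)\approx0.64$ for XORSAT.

> **Theorem 2.** Consider planted $k$-SAT or $k$-XORSAT. In (i) and (ii), let $d\to\infty$ with $d\le k$ and $d/\log k\to\delta\in[0,\infty]$.
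>
> (i) No tokenwise process beats $\Psi$:
> $$\limsup\ \sup_{Y,R}\ \mathrm{Eff}(Y,R)\le\Psi(\delta).$$
>
> (ii) Every concealing process attains $\Psi$. For each $\theta>0$, there are grids whose number of steps depends only on $\theta$ such that
> $$\liminf\ \mathrm{Eff}(Y,1)\ge\Psi(\delta)-\theta .$$
>
> (iii) For all $k\ge3$, $d\ge2$ and $R$, every revealing process satisfies, on every grid,
> $$\mathrm{Eff}(Y,R)\le C\,\frac{\log d}{d}.$$

The proofs are in Appendices B and C. When $1\ll d\ll\log k$, the efficiency tends to $1$ for UDM and AUDM, and to $0$ for MDM, MUDM and Gaussian diffusion. Thus the marginals do not determine performance, in line with [1]. However, no change of parameterization closes this gap.

The formula has a simple reading. At error rate $c/k$, the constraints supply log-odds of about $d\psi(c)$ for each token. Locating a concealed error costs about $\log k$ nats. The denoiser saves the smaller of these two amounts for each error it removes, and integrating over $c$ gives $\Psi$. The main work is to show that greater depth and mixtures of confidence levels cannot improve on this.

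**Remark (other bridges).** Replace the Markov chain by another tokenwise bridge with the same channels $X\mapsto Y_i$. Let $E$ be the LOO view. The cost of step $i$ is then
$$
I(X;Y_{i-1}\mid Y_i,E)\ge H(X\mid Y_i,E)-H(X\mid Y_{i-1},E),
$$
and the right side is the Markov cost. So (i) and (iii) also apply to the NELBOs of the corresponding remasking, resampling and maximal-coupling bridges.

## 4 From likelihood to samples

A good likelihood does not by itself guarantee good samples. For XORSAT we can analyze the samplers directly.

Let $m_\ell(x)$ be the number of satisfied equations containing $\ell$, minus the number of violated ones. For UDM, the radius-one LOO denoiser gives the current token log-odds $b\,m_\ell(x)$, where $b=\varphi(\alpha^{k-1})$. This is exact when the ball is a tree, and we use it at every position. In the clock $s=-\frac12\log\alpha$, the score conversion of [1] gives the reverse flip rate
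$$
r_\ell(x)=\frac{\varepsilon+(1-\varepsilon)e^{-bm_\ell(x)}}{1-\varepsilon+\varepsilon e^{-bm_\ell(x)}},\qquad \varepsilon=\frac{1-\alpha}2. \tag{2}
$$

For MDM, the optimal local denoiser draws a fair bit unless the token is linearly determined by the equations and visible tokens in its ball. Being determined depends only on the positions involved. We allow any rule for determined tokens, which covers conflicting equations.

> **Theorem 3.** Consider planted $k$-XORSAT with $d\to\infty$ and $d=o(\log k)$.
>
> (i) Fix $\gamma\in(0,1/8)$ and stop the sampler (2) when $\alpha^{k-1}=1-\gamma$. For large $k$, its output violates at most a fraction $3\gamma$ of the equations, with probability tending to one as $L\to\infty$. This holds even if an adversary chooses the state at $\alpha^{k-1}=1-2\gamma$.
>
> (ii) For every radius and grid, the masked sampler violates $(\frac12+o(1))\,dL/k$ equations in expectation, as a uniformly random assignment does.

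The proof is in Appendix D. Part (i) is a self-correction guarantee, since it makes no assumption on earlier mistakes.

## 5 Related Works

**Diffusion for constraint satisfaction.** Ghio et al. [4] compare diffusion and autoregressive sampling through first-order phase transitions of the denoising problem. The closest work is that of Bhatt et al. [2], who study local denoisers on random SAT and XORSAT. They find that continuous diffusion outperforms masked diffusion, and that instance-dependent unmasking orders can help. We adopt their local setting. Theorem 2 shows that, for large $k$, both processes lose an unbounded factor in density to uniform noise. It also identifies the optimum over all tokenwise processes.

**Algorithms for random formulas.** Masked diffusion with a message-passing denoiser is a form of belief-propagation-guided decimation, whose failure at constant $d$ is known [7, 8, 14]. Part (iii) of Theorem 2 is a likelihood counterpart of those results. Coja-Oghlan's search algorithm [9] reaches $d\sim\log k$ by flipping a few carefully chosen variables. The mechanism behind part (ii) is related, and here it arises from the standard diffusion objective.

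**Comparing corruption processes.** Aharoni and Pfister [3] express diffusion likelihoods through extrinsic posteriors. They show that the value is path-independent for exact posteriors, and compare finite models empirically. Chen and Wang [5] and Dmitriev et al. [15] study the number of denoiser calls, rather than what a denoiser can represent. Amin et al. [6] attribute the success of masking to conditioning on jump times. The comparison of AUDM with MUDM shows that such conditioning can also be very costly.

**Coding theory.** The LOO denoiser is the extrinsic message of iterative decoding. Our tree recursion is density evolution, and Proposition 1 is a discrete form of a generalized EXIT integral [11]. The proof of Theorem 2(i) draws on the curve-matching idea of [11, 12]. The high-noise estimate is in the spirit of [13].

## 6 Conclusion

For local denoisers on planted SAT and XORSAT, uniform diffusion is an asymptotically optimal corruption process. AUDM is optimal too, although it changes each token at most once. The advantage therefore comes from concealing where the errors are, and does not require repeated revision.

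**Limitations and future work.** The results are asymptotic in $k$. The separation is maximal relative to the information in the constraints, which is only of order $d/k$ nats per token. The impossibility bounds require local denoisers and instance-independent noise; Gaussian elimination, for example, samples XORSAT solutions exactly. Theorem 3 concerns approximate solutions of XORSAT. We have not proved its analogue for SAT, nor located the density up to which the likelihood gap is exactly zero at fixed $k$.

## Appendix Outline

Appendix A proves Proposition 1, derives the recursion for the LOO denoiser, and gives elementary estimates. Appendix B proves parts (iii) and (i) of Theorem 2. Appendix C proves part (ii). Appendix D proves Theorem 3.

## A The local leave-one-out denoiser

### A.1 Proof of Proposition 1

Write the view as $(Y_i,E)$, where $E$ omits the root's noisy token. Put $H_i=H(X\mid Y_i)=\mathbb E h(\xi_i)$. Both $H_i$ and $\varepsilon_i$ are nondecreasing in $i$.

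Given $X$, the variable $E$ is independent of the root's trajectory. The optimal kernel is the law of $Y_{i-1}$ given the view, and its cost is
$$
I(X;Y_{i-1}\mid Y_i,E)=H_i-H_{i-1}-I(E;Y_{i-1}\mid Y_i). \tag{3}
$$
The differences $H_i-H_{i-1}$ sum to $\log2$.

As $L\to\infty$, breadth-first exploration shows that the ball converges in total variation to the following tree. The root has a uniform value. Each vertex at depth less than $R$ receives $\mathrm{Poisson}(d/\rho)$ candidate constraints. Each candidate has uniform signs and $k-1$ new vertices with uniform values. Violated candidates are deleted.

In both the finite model and the tree, the total intensity of constraints on any tuple of positions does not depend on their values. Hence, given the ball, the clean tokens are uniform among the assignments satisfying it. The root's total cost given the ball is therefore the same function of the ball in both models.

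This function lies in $[0,\log2]$. Indeed, discarding the other noisy tokens can only increase each cost, and the costs then telescope. The limit in $L$ is consequently uniform over processes and grids.

Flipping the root value and all signs of its literals preserves the law of the tree. So $|\Lambda_{i,R}|$ is independent of $X$, and given $|\Lambda_{i,R}|=u$, observing $E$ is equivalent to observing $S_u$. Thus $I(E;Y_{i-1}\mid Y_i)=\mathbb E D_i(|\Lambda_{i,R}|)$. Summing (3) proves the claim. ∎

By data processing, $D_i$ is nondecreasing, with $D_i(0)=0$. Moreover, $S_u$ can be simulated from a channel that reveals $X$ with probability $\tanh(u/2)$ and otherwise erases it. Hence
$$
0\le D_i(u)\le\tanh(u/2)\,(H_i-H_{i-1}). \tag{4}
$$

### A.2 The tree recursion

Fix $i$ and omit it. Let $\zeta$ be the smaller posterior probability of a vertex's value, given its own noisy token and its depth-$r$ subtree. Given the token and $|\Lambda_r|=u$, Bayes' rule yields
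$$
\mathbb E[\zeta\mid Y,u]=\min(\xi,q_u),\qquad \zeta\le e^{-(A-u)}\ \text{ if }A>u. \tag{5}
$$
Here $|\Lambda_r|$ is independent of $Y$.

Take independent copies $\zeta_1,\dots,\zeta_{k-1}$. Given these, independently set
$$
Z_j=\begin{cases}1-a\zeta_j&\text{with probability }1-a\zeta_j,\\ (2-a)\zeta_j&\text{with probability }a\zeta_j,\end{cases}
\qquad Z=\prod_jZ_j,\qquad b=\varphi(Z).
$$

**Lemma 4.** We have $\Lambda_0=0$. The variable $\Lambda_{r+1}$ is compound Poisson. For $y\in(0,\infty]$, its jumps $+y$ and $-y$ have respective intensities
$$
\nu(\mathrm dy)=\frac{d\,\mathbb P(b\in\mathrm dy)}{1-e^{-y}}\qquad\text{and}\qquad e^{-y}\nu(\mathrm dy).
$$

*Proof.* Mark each candidate at the root with its signs and the observations on its child subtrees. The surviving marks form a Poisson process whose total intensity does not depend on the root value. The log-odds are therefore a sum over surviving marks. Each term is the log-ratio of the survival probabilities under the true and the flipped root value.

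For XORSAT, put $\Theta=\prod_j(1-2\zeta_j)$. Candidates have intensity $2d$. Their survival probability is $(1\pm\Theta)/2$, with a uniform sign. So the jumps $\pm\varphi(\Theta)$ have intensity $d(1\pm\Theta)/2$ times the law of $\Theta$. Multiplying the positive intensity by $1-e^{-\varphi(\Theta)}$ gives $d\Theta$. This matches the claim, because $Z=\Theta$ with conditional probability $\Theta$ and $Z=0$ otherwise.

For SAT, let $Q$ be the posterior probability that all child literals are false. Its factors are $\zeta_j$ or $1-\zeta_j$, with equal probability. Candidates with a true root literal have intensity $d2^{k-1}$, always survive, and contribute $\varphi(Q)$. Those with a false root literal have the same intensity, survive with probability $1-Q$, and contribute $-\varphi(Q)$. Finally, $1-e^{-\varphi(Q)}=Q$, and the law of $Q$ weighted by $2^{k-1}Q$ is the law of $Z$. ∎

We record the consequences used below. For a bounded set $J\subset(0,\infty)$, the sum of the jumps with magnitude in $J$ has
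$$
\text{mean }\ d\,\mathbb E[b;\,b\in J],\qquad \text{variance at most }\ d\,\mathbb E[b(b+2);\,b\in J]. \tag{6}
$$
The variance bound uses $\coth(y/2)\le1+2/y$. The exponential formula for Poisson sums gives
$$
\mathbb E e^{-\Lambda_{r+1}/2}=\exp\big(-d\,\mathbb E\tanh(b/4)\big). \tag{7}
$$
It also gives $\mathbb Ee^{-\Lambda'}\le1$, where $\Lambda'$ sums the jumps with magnitude in any given set. In both models, $Z/2\le\tanh(b/2)\le Z$.

### A.3 Elementary estimates

We have $F_i(u)=\mathbb Ef_u(\xi_i)$, where $f_u(\xi)=h(q_u+\xi(1-2q_u))-h(q_u)$.

**Lemma 5.** For $\xi\in(0,1/2]$ and $A=\log((1-\xi)/\xi)$:

(a) $|f_u(\xi)-\xi\min(u,A)|\le3\xi$.

(b) $\partial_uf_u(\xi)\le\min(3\xi,\,ue^{-u})$.

(c) If $u\ge B\ge0$, then $\partial_uf_u(\xi)\le\xi\,\mathbf 1\{A>u-B\}+6\xi e^{-B/2}$.

*Proof.* Put $m=q_u+\xi(1-2q_u)$ and $w=\log((1-m)/m)\in[0,u]$. Then
$$
u-w=\log\big(1+\xi(e^u-1)\big)-\log\big(1-\xi(1-e^{-u})\big)\le\log(1+\xi e^u)+2\xi .
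$$
Concavity of $h$ gives $\xi w\tanh(u/2)\le f_u(\xi)\le\xi u$. Also $f_u(\xi)\le h(\xi)\le\xi(A+2)$. This proves the upper bound in (a).

If $u\le A$, then $\xi e^u\le1$, so
$$
w\tanh(u/2)\ge u-\log2-1-2ue^{-u}\ge u-3.
$$
Monotonicity of $f_u$ in $u$ gives the lower bound for $u>A$.

Differentiating,
$$
\partial_uf_u(\xi)=q_u(1-q_u)\big[u-(1-2\xi)w\big]\le e^{-u}\log(1+\xi e^u)+2\xi(1+u)e^{-u}.
$$
The equality and the inequality give the two bounds in (b).

For (c), the last term is at most $4\xi e^{-B/2}$, and the first is always at most $\xi$. If $A\le u-B$, then $\xi e^u\ge e^B/2$. The inequality $\log(1+y)\le\sqrt y$ then bounds the first term by $2\xi e^{-B/2}$. ∎

## B Upper bounds on the efficiency

Write $c_i=k\varepsilon_i$ and $\bar c=16\log d$. Let $N$ be the largest index with $c_N\le\bar c$.

### B.1 High noise and revealing processes

**Lemma 6.** Let $d\ge2$, and suppose $H_i\le\Gamma\max(c_i,1)/k$ for all $i$. Then
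$$
k\sum_{i>N}\mathbb ED_i(|\Lambda_{i,R}|)\le C\,\Gamma d^{-3/2}\log d .
$$

*Proof.* Fix $i>N$ and put $T_r=\mathbb E\tanh(|\Lambda_r|/2)$. Since $\min(\xi,q)\ge2\xi q$ on $[0,1/2]^2$, (5) gives $\mathbb E\zeta\ge\varepsilon_i(1-T_r)$. In both models, $\mathbb E[Z_j\mid\zeta_j]\le1-\zeta_j$.

By symmetry, $\mathbb Ee^{-\Lambda/2}=\mathbb E\,\mathrm{sech}(|\Lambda|/2)$. Using $\tanh^2\le2(1-\mathrm{sech})$ and (7),
$$
T_{r+1}^2\le2d\,\mathbb EZ\le2d\exp\big(-(k-1)\varepsilon_i(1-T_r)\big).
$$
Starting from $T_0=0$, induction gives $T_r\le\sqrt{2d}\,e^{-c_i/8}\le1/2$ for every $r$.

Now group the indices with $c_i\in(\bar c+j-1,\bar c+j]$, for $j\ge1$. Within a group, the increments $H_i-H_{i-1}$ sum to at most $\Gamma(\bar c+j)/k$. By (4), the quantity to be bounded is at most
$$
\sqrt2\,\Gamma d^{-3/2}\sum_{j\ge1}(\bar c+j)e^{-(j-1)/8}.\qquad∎
$$

*Proof of Theorem 2(iii).* Since $h(\xi)\le\xi(A+2)$, a revealing process has $H_i\le4\varepsilon_i$. By (4), the steps $i\le N$ contribute at most $H_N\le4\bar c/k$ to the sum in Proposition 1. Lemma 6 with $\Gamma=4$ bounds the other steps. ∎

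### B.2 A barrier at every depth

The next lemma says that confident errors limit the confidence of the LOO denoiser, however deep it is. Set
$$
B=d^{3/4},\qquad\eta=d^{-1/4},\qquad c_i(u)=k\,\mathbb E[\xi_i;\,A_i>u].
$$

**Lemma 7.** Fix $\gamma\in(0,1)$. Let $d$ be sufficiently large in terms of $\gamma$, and let $k\ge d$. Suppose that $i\le N$, $c\ge\gamma$, and
$$
u\ge d\psi(c)+B,\qquad c_i(u+B)\ge c+\gamma .
$$
Then $\mathbb P(|\Lambda_{i,r}|>u)\le\eta$ for every $r$.

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Call a child *stubborn* if its own confidence exceeds $u+B$ and its LOO log-odds have magnitude at most $u$. Let $G$ be the sum of $\zeta_j$ over the stubborn children of a candidate.

By (5), each summand is at most $e^{-B}$, and
$$
\mathbb EG=(1-1/k)\,c_i(u+B)\,\mathbb P(|\Lambda_r|\le u).
$$
Since $c_i(u+B)\le\bar c$, the induction hypothesis gives
$$
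\mathbb EG\ge c+\gamma-\bar c\,(1/k+\eta)\ge c+\gamma/2.
$$
Also $\operatorname{Var}G\le\bar ce^{-B}$. Hence
$$
\mathbb P(G<c)\le p:=4\bar ce^{-B}/\gamma^2 .
$$

Put $z=e^{-ac}$. Since $c\le\bar c$, we have $z\ge d^{-32}\ge e^{-B}$. Condition on the children's data and suppose $G\ge c$. The probability that all stubborn children take the first branch in the definition of $Z_j$ is at most $z$. In that case $Z\le z$, and otherwise $Z\le e^{-B}$. Therefore
$$
\mathbb P(Z>z)\le p,\qquad \mathbb E[b;\,Z\le z]\le\psi(c)+\varphi(e^{-B})+p\,\varphi(e^{-a\gamma}).
$$

By Lemma 4, the jumps with magnitude above $\varphi(z)$ have total intensity
$$
d\,\mathbb E[\coth(b/2);\,Z>z]\le2dp/z=o(\eta).
$$
By (6), the sum of the other jumps has mean in $[0,d\psi(c)+1]$ and variance $O_\gamma(d)$. Chebyshev's inequality gives
$$
\mathbb P(|\Lambda_{r+1}|>u)\le o(\eta)+O_\gamma(d/B^2)\le\eta .
$$
All estimates are uniform in $r$, $c$, $u$ and the process. ∎

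### B.3 Proof of Theorem 2(i)

For $\delta=0$ the claim is $\mathrm{Eff}\le1$. So assume $\lambda=O(d)$, and fix $\gamma\in(0,1)$. All error terms below are uniform in the process and in $R$.

Jensen's inequality gives $H_i\le h(\varepsilon_i)\le(1+\lambda)\max(c_i,1)/k$. By Lemma 6, the steps $i>N$ contribute $o(1)$ to the efficiency.

For $u>0$, let $i(u)$ be the largest $i\in\{1,\dots,N\}$ with $\mathbb P(|\Lambda_{i,R}|>u)>\eta$, or $0$ if there is none. We have $D_i'\ge0$, $F_0=0$ and $\sum_{j\le i}D_j=F_i$. Hence
$$
\begin{aligned}
\sum_{i\le N}\mathbb ED_i(|\Lambda_{i,R}|)
&=\int_0^\infty\sum_{i\le N}\mathbb P(|\Lambda_{i,R}|>u)\,D_i'(u)\,\mathrm du\\
&\le\eta H_N+\int_0^\infty F'_{i(u)}(u)\,\mathrm du .
\end{aligned}
$$
The first term satisfies $k\eta H_N\le\eta\bar c(1+\lambda)=o(d)$. We split the integral into three ranges.

For $u\le3B$, Lemma 5(b) gives $kF'_{i(u)}(u)\le3\bar c$. This range contributes at most $9B\bar c=o(d)$ to $k$ times the integral.

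For $u>\lambda+3B$, Lemma 5(b) bounds the contribution by
$$
k\int_{\lambda+3B}^\infty ue^{-u}\,\mathrm du=(\lambda+3B+1)e^{-3B}=o(d).
$$

It remains to treat $3B<u\le\lambda+3B$ with $i=i(u)\ge1$. Set
$$
c=\max\{\gamma,\ \psi^{-1}((u-3B)/d)\}.
$$
Then $u-2B\ge d\psi(c)+B$, but $\mathbb P(|\Lambda_{i,R}|>u-2B)>\eta$. Lemma 7, applied at level $u-2B$, forces $c_i(u-B)<c+\gamma$. Lemma 5(c) now gives
$$
kF_i'(u)\le\psi^{-1}\Big(\frac{u-3B}{d}\Big)+2\gamma+6\bar ce^{-B/2}.
$$

Integrating and using Proposition 1,
$$
\kappa\,\mathrm{Eff}(Y,R)\le\int_0^{\lambda/d}\psi^{-1}(y)\,\mathrm dy+\frac{2\gamma\lambda}{d}+o(1).
$$
By Fubini's theorem, the integral equals $\int_0^\infty\min\{\psi(c),\lambda/d\}\,\mathrm dc$. Let $d\to\infty$ and then $\gamma\to0$. ∎

## C Concealing processes attain the bound

We prove Theorem 2(ii). Fix $\gamma\in(0,1)$ and set $n=\lceil\gamma^{-2}\rceil+1$. For large $k$, choose the grid so that $c_i=k\varepsilon_i=i\gamma$ for $i<n$, with the last step leading to pure noise. Concealment gives $\tilde A_i/\lambda\to1$ in probability for $1\le i<n$.

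**The denoiser.** Fix such an $i$ and write $c=c_i$. At radius one, the $\zeta_j$ are independent copies of $\xi_i$. The terms with $A\le\lambda/2$ contribute at most $c\,\mathbb P(\tilde A_i\le\lambda/2)=o(1)$ to $\mathbb E\sum_j\zeta_j$. Every other term is at most $k^{-1/2}$. Markov's and Chebyshev's inequalities give
$$
\sum_j\zeta_j\to c,\qquad\max_j\zeta_j\to0
$$
in probability. Hence $\prod_j(1-a\zeta_j)\to e^{-ac}$.

Put $b_c=\varphi(e^{-ac})$ and $J=[(1-\gamma/2)b_c,\,2b_c]$. Then $\mathbb P(b\in J)\ge e^{-ac}-o(1)$. By (6), the sum of the jumps with magnitude in $J$ has mean at least $(1-\gamma/2-o(1))\,d\psi(c)$ and variance $O(d)$.

The sum $\Lambda'$ of the remaining jumps satisfies $\mathbb Ee^{-\Lambda'}\le1$. It is therefore below $-\sqrt d$ with probability at most $e^{-\sqrt d}$. Consequently,
$$
\mathbb P(|\Lambda_{i,1}|\ge u_i)\to1,\qquad u_i:=(1-\gamma)\,d\,\psi(i\gamma).
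$$

**The saving.** For all $u,A\ge0$,
$$
|\min(u,A)-\min(u,\lambda)|\le u\min(1,|A/\lambda-1|).
$$
Since $u_i=O(d)$, Lemma 5(a) and bounded convergence give
$$
kF_j(u_i)=c_j\min(u_i,\lambda)+o(d)\qquad(j<n).
$$
Thus $kD_i(u_i)=\gamma\min(u_i,\lambda)+o(d)$.

Each $D_i$ is nonnegative and nondecreasing, and $\psi$ is decreasing. Proposition 1 yields
$$
\begin{aligned}
\kappa\,\mathrm{Eff}(Y,1)&\ge(1-\gamma)\sum_{i=1}^{n-1}\gamma\min\{\psi(i\gamma),\lambda/d\}-o(1)\\
&\ge(1-\gamma)\int_\gamma^{1/\gamma}\min\{\psi(c),\lambda/d\}\,\mathrm dc-o(1).
\end{aligned}
$$
The omitted part of the integral is at most $\int_0^\gamma\psi+\int_{1/\gamma}^\infty\psi$. This tends to zero with $\gamma$, uniformly in $\delta$. Choosing $\gamma$ in terms of $\theta$ completes the proof. ∎

## D Generated samples

Let $M$ be the number of equations. It is Poisson with mean $\bar M=dL/k$.

### D.1 Proof of Theorem 3(i)

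Consider the interval on which $\alpha^{k-1}$ increases from $1-2\gamma$ to $1-\gamma$. Its length in the clock $s$ is at least $\gamma/(2k)$. Throughout it,
$$
\frac\gamma{2k}\le\varepsilon\le\frac1k,\qquad b\ge b_0:=\log\frac{1-\gamma}\gamma>1 .
$$

**The drift.** Let $V$ be the set of violated equations. Flipping position $\ell$ changes $|V|$ by $m_\ell$. Put $w_\ell=\min(e^{-b_0m_\ell},k^{1/8})$.

If $m_\ell\ge0$, then (2) gives $m_\ell r_\ell\le2m_\ell/k+1$, and $w_\ell\le1$. If $m_\ell\le-1$, then $r_\ell\ge w_\ell/2$ for large $k$, because (2) is increasing in $e^{-bm_\ell}$. The degrees sum to $Mk$, so the drift of $|V|$ satisfies
$$
\sum_\ell m_\ell r_\ell\le2M+2L-\frac12\sum_\ell w_\ell . \tag{8}
$$

**A bound for all states.** We claim that, with probability tending to one,
$$
\sum_\ell w_\ell\ge Le^{d/2}\qquad\text{for every set }V\text{ with }|V|\ge2\gamma M. \tag{9}
$$
Each $w_\ell$ depends only on $V$ and the positions in the equations, and it increases with $V$. So it suffices to treat $|V|=\lceil2\gamma M\rceil$.

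Condition on $M=(1+o(1))\bar M$. First draw all $Mk$ positions independently, allowing repetitions. For fixed $V$, the numbers of violated and satisfied equations at $\ell$ converge to independent Poisson variables with means $2\gamma d$ and $(1-2\gamma)d$. In this limit,
$$
\mathbb Ee^{-b_0m_\ell}\ge e^{d(2\gamma e^{b_0}-1)}\ge e^{3d/4},\qquad
\mathbb Ee^{-2b_0m_\ell}\le e^{de^{2b_0}}=k^{o(1)} .
$$
Using $\min(y,T)\ge y-y^2/T$, we get $\mathbb Ew_\ell\ge e^{d/2}+1$ for large $k$ and $L$.

Changing one of the $Mk\le2dL$ positions changes $\sum_\ell w_\ell$ by at most $2k^{1/8}$. By McDiarmid's inequality, (9) fails for this $V$ with probability at most $\exp(-L/(4dk^{1/4}))$.

There are at most $2^M\le e^{2dL/k}$ sets $V$. Since $8d^2<k^{3/4}$ for large $k$, the union bound tends to zero. The probability that no equation has a repeated position stays bounded away from zero as $L\to\infty$. Conditioning on this event proves (9).

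**Conclusion.** By (8) and (9), the drift is at most $-Le^{d/2}/4$ whenever $|V|\ge2\gamma M$. The flip rates are at most $2k/\gamma$, and the squared degrees sum to $O(L)$ in probability. So the largest jump is $o(L)$ in probability. By Doob's inequality, the same holds for the supremum of the martingale part of $|V|$.

If $|V|$ stayed above $2\gamma M$ throughout the interval, its accumulated drift would be at most $-\gamma Le^{d/2}/(8k)<-2M$. This is impossible when the martingale part is $o(L)$. After the last visit below $2\gamma M$, the drift is negative. The final value is therefore at most $2\gamma M+o(L)\le3\gamma M$. No step used the initial state. ∎

### D.2 Proof of Theorem 3(ii)

Call a token *free* if it is not locally determined at the step when it is unmasked. This depends only on the instance and the mask trajectory, which has the same law in training and in sampling. The optimal masked NELBO is $\log 2$ times the expected number of free tokens.

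The sampler draws each free token as a fresh fair bit. By the chain rule and Theorem 2(iii), its output $\hat X$ satisfies
$$
H(\hat X\mid\Phi)\ge\mathcal L^\star_{\mathrm{MDM}}=L\log2-o(\mathcal I).
$$
Theorem 2(ii) with $\delta=0$ gives $I(X;\Phi)\ge(1-o(1))\mathcal I$. With $P_0$ as in (1), it follows that $\mathrm{KL}(P_\Phi\|P_0)=\mathcal I-I(X;\Phi)=o(\mathcal I)$. Hence
$$
\mathrm{KL}\big(P_{\Phi,\hat X}\,\|\,P_0\otimes\mathrm{Unif}\big)=\mathrm{KL}(P_\Phi\|P_0)+L\log2-H(\hat X\mid\Phi)=o(\bar M).
$$

Let $\Delta$ be the number of satisfied equations minus the number of violated ones. Under $P_0\otimes\mathrm{Unif}$, we have $\log\mathbb Ee^{\pm t\Delta}=\bar M(\cosh t-1)$. The variational formula for relative entropy gives, for every $t>0$,
$$
|\mathbb E\Delta|\le\frac{o(\bar M)+\bar M(\cosh t-1)}{t}.
$$
Letting $t\to0$ slowly gives $\mathbb E\Delta=o(\bar M)$. The expected number of violated equations is $(\bar M-\mathbb E\Delta)/2$, which proves the claim. ∎
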